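\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathcal{P}_1(\R^n)}
\newcommand{\law}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dU}{\frac{\delta U}{\delta\mu}}
\allowdisplaybreaks

\title{Quadratic Mean Field Games Played Relative to a Benchmark:\\
When Is the Equilibrium Unique?}
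\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the forward-backward partial differential equations (FBPDEs) of a mean field game (MFG) whose volatility and state costs are functions of $x-\Lambda(m)$, where the benchmark $\Lambda(m)\in\R^n$ is a statistic of the population. The drift is a constant matrix times the control, the control cost is quadratic, the other coefficients are smooth and bounded with bounded derivatives, and the volatility is non-degenerate. When $\Lambda(m)$ is the mean $\bar m$, we prove that the solution is unique on every horizon and that the master equation has a global classical solution. No monotonicity, convexity or smallness of the state costs is assumed. We then characterize the benchmarks with this property when the drift equals the control. For $n\ge2$, a Lipschitz benchmark gives uniqueness for all such data if and only if $\Lambda(m)=\Theta\bar m+\lambda$ with $\Theta$ a firmly nonexpansive matrix. The same holds for $n=1$ if $\Lambda$ is also $C^1$ on empirical measures. In these classes the mean is, up to an additive constant, the only translation-equivariant benchmark that always gives uniqueness.

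\medskip
\noindent{\bf Keywords } FBPDEs, MFGs, distribution-dependent volatility, uniqueness, master equation

\noindent{\bf 2020 MR Subject Classification } 35Q89, 49N80, 91A16, 35K55
\end{abstract}

\section{Introduction}

The subject of this paper is the system of forward-backward partial differential equations (FBPDEs)
\begin{equation}\label{sys}
\left\{
\begin{aligned}
&\partial_tu+\tr\big[a(t,x-\Lambda(m(t)))D^2u\big]-\tfrac12|B^*Du|^2+f(t,x-\Lambda(m(t)))=0,\\
&\partial_tm-\sum_{i,j=1}^n\partial^2_{x_ix_j}\big[a_{ij}(t,x-\Lambda(m(t)))\,m\big]-\operatorname{div}[BB^*Du\,m]=0,\\
&m(0)=m_0,\qquad u(T,x)=g(x-\Lambda(m(T))),
\end{aligned}
\right.
\end{equation}
on $[0,T]\times\R^n$, where
\[
\sigma:[0,T]\times\R^n\to\R^{n\times n},\quad a=\tfrac12\sigma\sigma^*,\quad B\in\R^{n\times d},\quad \Lambda:\Pp\to\R^n .
\]
It describes a mean field game (MFG) in which a player chooses the drift $B\alpha$ at the cost $\frac12|\alpha|^2$. The volatility and the state costs $f,g$ depend on the player's position relative to the \emph{benchmark} $\Lambda(m)$. The basic benchmark is the mean $\bar m=\int x\,m(dx)$.

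Huang and Tang \cite[Theorem 2.1]{HT} prove existence for a general system whose volatility depends on the distribution. For uniqueness they require a volatility free of $m$ and costs that are monotone in the sense of Lasry and Lions \cite{LL}. Their explicit example \cite[Example 3.1]{HT}, with volatility $2+\cos(x_i-\bar m_i)$ and state cost $\sum_j\sin(x_j-\bar m_j)$, meets neither requirement. It has another feature, however: $(x,m)$ enters only through $x-\bar m$. This suggests a question.
\begin{quote}
\emph{For which benchmarks $\Lambda$ does the structure of \eqref{sys} alone force uniqueness, whatever the volatility, the state costs, the horizon and the initial distribution?}
\end{quote}

Call a square matrix $\Theta$ \emph{firmly nonexpansive} if $|\Theta\xi|^2\le\langle\Theta\xi,\xi\rangle$ for all $\xi$. Our main result (Theorem~\ref{thm:iff}) answers the question for $B=I$, smooth bounded coefficients and non-degenerate volatility. If $n\ge2$, the Lipschitz benchmarks which force uniqueness are exactly
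\begin{equation}\label{good}
\Lambda(m)=\Theta\bar m+\lambda,\qquad \Theta\text{ firmly nonexpansive},\quad\lambda\in\R^n .
\end{equation}
For $n=1$ the same is true among Lipschitz benchmarks that are $C^1$ on empirical measures. In particular, $\theta\bar m$ forces uniqueness if and only if $0\le\theta\le1$. For the benchmarks \eqref{good} we also prove Lipschitz stability (Theorem~\ref{thm:stab}) and global classical well-posedness of the master equation (Theorem~\ref{thm:master}). For $\Lambda(m)=\theta\bar m$ with $0\le\theta\le1$, these positive results hold for every matrix $B$. Moreover, when $\Lambda(m)=\bar m$, uniqueness extends to translation-invariant costs that are monotone only between distributions with the same mean (Theorem~\ref{thm:uni}).

Uniqueness on arbitrary horizons is usually derived from Lasry--Lions monotonicity \cite{LL,CDLL}, displacement monotonicity \cite{Ah,GMMZ} or anti-monotonicity \cite{MZ}, possibly after a canonical transformation \cite{BM}. Without such conditions, costs depending on $m$ only through $\bar m$ can already produce several equilibria \cite{BF}. Bensoussan, Huang, Tang and Yam \cite{BHTY1,BHTY2} treat distribution-dependent volatilities, and their global results rest on convexity together with monotonicity or a small mean field effect. General master equations are well-posed locally in time \cite{MZZ}. In our results, by contrast, $(f,g)$ ranges over a whole vector space and $\sigma$ over all smooth bounded non-degenerate fields. We know of no earlier global result of this kind with a distribution-dependent volatility, and of no earlier characterization of benchmarks.

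The positive results come from a change to the frame that moves with the benchmark. In that frame the volatility and the state costs do not depend on $m$, and the players interact only through the velocity of the frame. Moving frames were used by Lacker and Webster \cite{LW} and by Bertucci, Lasry and Lions \cite{BLL} to remove a common noise or an interaction through the controls from a translation-invariant game. We go in the opposite direction, and trade a non-monotone interaction through the states for a monotone one through the controls. For the latter kind of game see \cite{CL,BHP,JM}. When $\Lambda(m)=\bar m$, the transformed system is a multidimensional, variable-volatility form of the price formation model of Gomes and Sa\'ude \cite{GS} with zero supply, and identity \eqref{id} below is a version of their monotonicity computation. Inequality \eqref{lag} is a strong form, in the velocity variable, of the condition $(\Sigma)$ that Graber and M\'esz\'aros \cite{GM} introduced for deterministic games. For the converse, we let a small group of players choose between two routes, and use any curvature of $\Lambda$ to make each choice self-fulfilling.

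We do not treat a non-quadratic control cost or an uncontrolled drift. Thus the example of \cite{HT} is covered only after the term $\sin(x_i-\bar m_i)$ is removed from its drift.

Section~\ref{s:sol} proves existence, uniqueness and stability. Section~\ref{s:mfg} applies these results to the game and to its master equation. Section~\ref{s:conv} characterizes the benchmarks.

\subsection{Notations}

Let $W$ be an $n$-dimensional Brownian motion, and write $\law(\cdot)$ for the law. Initial values of stochastic differential equations (SDEs) are independent of $W$. The space $\Pp$ of probability measures with a finite first moment carries the Kantorovich--Rubinstein distance $d_1$. We write $C_b^k$ for functions whose derivatives up to order $k$ are bounded and continuous, $|\cdot|_k$ for the corresponding norm, and $C_b^\infty=\bigcap_kC_b^k$. A function $u(t,x)$ belongs to $C_b^{1,2}$ if $u,\partial_tu,Du,D^2u$ are bounded and continuous. We set $\cC=C([0,T];\R^d)$, with the norm $\|\cdot\|_\infty$.

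A \emph{solution} of \eqref{sys} is a pair $(u,m)\in C_b^{1,2}\times C([0,T];\Pp)$ which satisfies the backward equation pointwise and the forward equation in the sense of distributions. We speak of a solution \emph{from} $(t,\mu)$ when the system is posed on $[t,T]$ with $m(t)=\mu$. Our volatilities are always bounded, continuous and Lipschitz in space. By the superposition principle \cite[Theorem 2.6]{Fi} and pathwise uniqueness, the forward equation then says exactly that $m(s)=\law(X_s)$, where
\begin{equation}\label{X}
dX_s=-BB^*Du(s,X_s)\,ds+\sigma(s,X_s-\Lambda(m(s)))\,dW_s,\qquad X_t\sim\mu .
\end{equation}

\section{Solubility of the FBPDEs}\label{s:sol}

\subsection{Existence}

We use the following assumptions.

\textbf{(A1)} $\sigma\in C_b^\infty([0,T]\times\R^n)$, and $a\ge\gamma I$ for some $\gamma>0$.

\textbf{(A2)} $f\in C_b^\infty([0,T]\times\R^n)$ and $g\in C_b^\infty(\R^n)$.

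\textbf{(A3)} $\Lambda(m)=\Theta\bar m+\lambda$, and $\Theta B=B\Xi$ for some firmly nonexpansive $\Xi\in\R^{d\times d}$.

For $B=I$, (A3) is \eqref{good}. For $\Theta=\theta I$ with $0\le\theta\le1$, it holds for every $B$. Note that $|\Xi\xi|\le|\xi|$.

\begin{theorem}\label{thm:ex}
Assume (A1)--(A3). Then \eqref{sys} has a solution from every $(t,\mu)\in[0,T]\times\Pp$.
\end{theorem}

\begin{remark}
If $\mu$ has a second moment and a $\frac12$-H\"older density, this is a case of \cite[Theorem 2.1]{HT}. We give a proof because the master equation needs all of $\Pp$, and because the construction is used throughout.
\end{remark}

\subsubsection{The moving frame}\label{ss:frame}

Assume (A3). Let $(u,m)$ be a solution from $(t,\mu)$, and let $X$ solve \eqref{X}. Set
\[
\bar\alpha(s)=-\E[B^*Du(s,X_s)],\qquad c(s)=\Xi\bar\alpha(s),\qquad z_s=\Lambda(m(s)).
\]
Then $c$ is continuous and $\dot z=\Theta B\bar\alpha=Bc$. Hence $w(s,y)=u(s,y+z_s)$ belongs to $C_b^{1,2}$ and solves
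\begin{equation}\label{w}
\partial_sw+\tr[a(s,y)D^2w]-\langle Bc(s),Dw\rangle-\tfrac12|B^*Dw|^2+f(s,y)=0,\qquad w(T,\cdot)=g .
\end{equation}
With $\alpha=-B^*Dw$, the process $Y=X-z$ satisfies
\begin{equation}\label{Y}
dY_s=B\big(\alpha(s,Y_s)-c(s)\big)\,ds+\sigma(s,Y_s)\,dW_s,
\end{equation}
and
\begin{equation}\label{closure}
Y_t=X_t-\Lambda(\mu),\qquad c(s)=\Xi\,\E[\alpha(s,Y_s)] .
\end{equation}
Conversely, let $(c,w,Y)$ satisfy \eqref{w}--\eqref{closure} with $X_t\sim\mu$. Put $z_s=\Lambda(\mu)+\int_t^sBc\,dr$ and $X=Y+z$. The functions $\Lambda(\law(X_s))$ and $z_s$ agree at $s=t$ and have the same derivative. Therefore $u(s,x)=w(s,x-z_s)$ and $m(s)=\law(X_s)$ solve \eqref{sys}. The two constructions are inverse to each other.

\subsubsection{Solution of PDE \eqref{w} for a given velocity}

For $c\in\cC$, let $w^c$ denote the solution of \eqref{w}, and put $\alpha^c=-B^*Dw^c$. With $Y$ solving \eqref{Y} for $\alpha=\alpha^c$, define
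\[
h^c(t,y)(s)=\E[\alpha^c(s,Y_s)\mid Y_t=y]\quad(s\ge t),\qquad h^c(t,y)(s)=\alpha^c(t,y)\quad(s\le t).
\]

\begin{lemma}\label{lem:reg}
Assume (A1) and (A2).
\begin{enumerate}
\item[(i)] For each $c\in\cC$, \eqref{w} has a unique solution $w^c\in C_b^{1,2}$. There is $M>0$, independent of $c$, such that $|\alpha^c|\le M$.
\item[(ii)] For every $k$, the maps $(c,t)\mapsto w^c(t,\cdot)\in C_b^k(\R^n)$ and $(c,t)\mapsto h^c(t,\cdot)\in C_b^k(\R^n;\cC)$ are continuous. They are Fr\'echet differentiable in $c$, with derivatives continuous in $(c,t)$.
\item[(iii)] Uniformly for $c$ in a bounded set, these maps are bounded, $h^c(t,y)(s)$ is Lipschitz in $s$, and
\begin{equation}\label{der}
|\partial_cw^c[\zeta](t,\cdot)|_k+|\partial_ch^c[\zeta](t,\cdot)|_k\le C_k\int_t^T|\zeta(s)|\,ds,\qquad\zeta\in\cC .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Uniqueness follows from the maximum principle. Let $P_{t,s}$ be the transition operators of $dY=\sigma(s,Y)dW$. Smoothness of the stochastic flow and the Bismut--Elworthy--Li formula \cite{EL} give the classical bounds
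\[
|P_{t,s}\varphi|_k+(s-t)^{1/2}|P_{t,s}\varphi|_{k+1}\le C_k|\varphi|_k,\qquad k\ge0 .
\]
Fix $k\ge4$, and let $E_k$ be the Banach space of functions of $(t,y)$ whose space derivatives up to order $k$ are bounded and continuous. By contraction, the equation
\begin{equation}\label{mild}
w(t)=P_{t,T}g+\int_t^TP_{t,s}\big[f-\langle Bc,Dw\rangle-\tfrac12|B^*Dw|^2\big](s)\,ds
\end{equation}
has a solution in $E_k$ near $T$. This solution is classical, and $|w|\le\sup|g|+T\sup|f|$. Put
\[
\cG^c=\partial_t+\tr[aD^2]+\langle B(\alpha^c-c),D\rangle .
\]
Differentiating \eqref{w} gives $\cG^c\partial_jw=-\tr[\partial_ja\,D^2w]-\partial_jf$. Hence
\[
\cG^c|Dw|^2\ge2\gamma|D^2w|^2-C|Dw|(1+|D^2w|)\ge-C'(1+|Dw|^2),
\]
with constants independent of $c$. The maximum principle bounds $Dw$ independently of $c$. For $l\ge2$, the derivatives of order $l-1$ of the bracket in \eqref{mild} are affine in $D^lw$, with coefficients involving only lower derivatives. The singular Gronwall lemma thus bounds $|w(t)|_l$ by induction on $l$. So the solution is global and lies in every $E_k$, which proves (i).

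Equation \eqref{mild} is polynomial in $(c,w)\in\cC\times E_k$. Its derivative in $w$ is the identity plus a Volterra operator with kernel of norm $O((s-t)^{-1/2})$, and is therefore invertible. By the implicit function theorem, $c\mapsto w^c\in E_k$ is $C^1$. The function $h=h^c(\cdot,\cdot)(s)$ solves $\cG^ch=0$ on $[0,s]$ with $h=\alpha^c$ at time $s$, and the same argument applies to it, uniformly in $s$. Denoting derivatives in the direction $\zeta$ by a prime, we have $\alpha'=-B^*Dw'$ and
\[
\cG^cw'=\langle B\zeta,Dw^c\rangle,\quad w'|_{t=T}=0;\qquad
\cG^ch'=\langle B(\zeta-\alpha'),Dh\rangle,\quad h'|_{t=s}=\alpha'(s,\cdot).
\]
The transition operators $P^c_{t,s}$ of \eqref{Y} are bounded on each $C_b^k$, so Duhamel's formula gives \eqref{der}. The equations also show that $w,h,w',h'$ are Lipschitz in $t$ with values in each $C_b^k$, uniformly in $s$ and for bounded $c,\zeta$. Finally, for $t\le s\le s'$,
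\[
h^c(t,\cdot)(s')-h^c(t,\cdot)(s)=P^c_{t,s}\big[h^c(s,\cdot)(s')-\alpha^c(s,\cdot)\big],
\]
and the bracket is $O(s'-s)$ in $C_b^k$. This proves (ii) and (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ex}]
Define the mean control
\[
\cA(c,t,\mu)=\int_{\R^n}h^c(t,\xi-\Lambda(\mu))\,\mu(d\xi)\in\cC .
\]
By Section~\ref{ss:frame}, solutions from $(t,\mu)$ correspond bijectively to solutions $c\in\cC$ of
\begin{equation}\label{fix}
c=\Xi\,\cA(c,t,\mu),
\end{equation}
the velocity being extended to $[0,t]$ as a constant. By Lemma~\ref{lem:reg}, the right side maps the ball $\{\|c\|_\infty\le M\}$ continuously into an equi-Lipschitz subset of that ball. Schauder's theorem gives a fixed point.
\end{proof}

\subsection{Uniqueness}

Uniqueness needs little regularity and allows more general costs. Let $m^\Lambda$ be the image of $m$ under $x\mapsto x-\Lambda(m)$. In the next theorem the state costs in \eqref{sys} may have the form
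\begin{equation}\label{gen}
f(t,x-\Lambda(m),m^\Lambda),\qquad g(x-\Lambda(m),m^\Lambda).
\end{equation}

\begin{theorem}\label{thm:uni}
Assume (A3). Let $\sigma$ be bounded, continuous and Lipschitz in space, with $a\ge\gamma I$ for some $\gamma>0$. Let $f,g$ in \eqref{gen} be bounded and continuous, and suppose that
\begin{equation}\label{mon}
\int[f(t,y,\nu_1)-f(t,y,\nu_2)](\nu_1-\nu_2)(dy)\ge0,\qquad
\int[g(y,\nu_1)-g(y,\nu_2)](\nu_1-\nu_2)(dy)\ge0
\end{equation}
for all $t$ and all $\nu_1,\nu_2\in\{m^\Lambda:m\in\Pp\}$. Then there is at most one solution from each $(t,\mu)$.
\end{theorem}

\begin{remark}
For \eqref{sys} itself, $f$ and $g$ do not depend on $\nu$, so \eqref{mon} is no restriction. For $\Lambda=0$ we recover the Lasry--Lions theorem for our Hamiltonian. For $\Lambda(m)=\bar m$, the costs \eqref{gen} are all the costs invariant under a simultaneous translation of $x$ and $m$, and \eqref{mon} compares only distributions with equal means.
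\end{remark}

The proof compares two frames. For $i=1,2$, let $c^i$ be continuous on $[t,T]$, and let $w^i\in C_b^{1,2}$ solve \eqref{w} with data $(c^i,f^i,g^i)$. Let $Y^1,Y^2$ solve the corresponding equations \eqref{Y} with the same initial value $\xi$. Write $\Delta$ for the first object minus the second, and set
\[
\alpha^i=-B^*Dw^i,\quad v^i=\alpha^i-c^i,\quad\bar\alpha^i(s)=\E[\alpha^i(s,Y_s^i)],\quad\cE^i=\E\int_t^T|\Delta v(s,Y_s^i)|^2ds .
\]
From now on, $(\cdot,\cdot)_2$ and $\|\cdot\|_2$ refer to $L^2(t,T;\R^d)$.

\begin{lemma}\label{lem:key}
Let $\sigma$ be as in Theorem~\ref{thm:uni}. Then
\begin{equation}\label{id}
\tfrac12(\cE^1+\cE^2)+(\Delta c,\Delta\bar\alpha-\Delta c)_2+\mathcal M=0,
\end{equation}
where
\[
\mathcal M=\E\int_t^T[\Delta f(s,Y_s^1)-\Delta f(s,Y_s^2)]\,ds+\E[\Delta g(Y_T^1)-\Delta g(Y_T^2)] .
\]
Suppose in addition that $\Delta f=0$, $\Delta g=0$ and $|\alpha^i|\le M$. Then there is $\kappa>0$, depending only on $(M,|B|,\gamma,T)$, such that $\cE^i\ge\kappa\|\Delta c\|_2^2$ for $i=1,2$. Consequently,
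\begin{equation}\label{lag}
(\Delta c,\Delta\bar\alpha)_2\le(1-\kappa)\|\Delta c\|_2^2 .
\end{equation}
\end{lemma}

\begin{proof}
Equation \eqref{w} reads $\partial_sw^i+\tr[aD^2w^i]=\frac12|\alpha^i|^2-\langle c^i,\alpha^i\rangle-f^i$. Put $V_s=\Delta w(s,Y_s^1)$ and $Z_s=(\sigma^*D\Delta w)(s,Y_s^1)$. Since $\langle Bv^1,D\Delta w\rangle=-\langle v^1,\Delta\alpha\rangle$, It\^o's formula gives
\[
dV_s=-(q+\Delta f)(s,Y_s^1)\,ds+\langle Z_s,dW_s\rangle,
\]
where
\begin{equation}\label{q}
q=\langle\Delta c,\alpha^2\rangle+\tfrac12|\Delta\alpha|^2
=\langle\Delta c,\alpha^1\rangle+\tfrac12|\Delta v|^2-\tfrac12|\Delta c|^2 .
\end{equation}
The second expression yields
\[
\E[\Delta w(t,\xi)]=(\Delta c,\bar\alpha^1)_2+\tfrac12\cE^1-\tfrac12\|\Delta c\|_2^2+\E\int_t^T\Delta f(s,Y_s^1)\,ds+\E[\Delta g(Y_T^1)] .
\]
Exchanging the indices and adding, we obtain \eqref{id}.

Now let $\Delta f=0$ and $\Delta g=0$, so that $V_T=0$. Along $Y^1$ we have $|\Delta\alpha|\le\beta|Z|$ with $\beta=|B|/\sqrt{2\gamma}$. Since $\Delta c=\Delta\alpha-\Delta v$, the first expression in \eqref{q} gives $|q|\le M|\Delta v|+2M\beta|Z|$. With $\varrho=M^2(1+8\beta^2)$, it follows that
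\[
2|Vq|\le\varrho V^2+|\Delta v|^2+\tfrac12|Z|^2 .
\]
It\^o's formula for $e^{\varrho s}V_s^2$ gives $\E\int_t^Te^{\varrho s}(\varrho V^2+|Z|^2-2Vq)\,ds\le0$. Hence $\E\int_t^T|Z|^2ds\le2e^{\varrho T}\cE^1$, and
\[
\|\Delta c\|_2^2\le2\cE^1+2\beta^2\,\E\int_t^T|Z|^2ds\le(2+4\beta^2e^{\varrho T})\,\cE^1 .
\]
By symmetry the same bound holds with $\cE^2$. Then \eqref{lag} follows from \eqref{id}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uni}]
Given two solutions $(u^i,m^i)$, pass to the moving frame of each. Then $\law(Y_s^i)=m^i(s)^\Lambda$, and Lemma~\ref{lem:key} applies with $f^i(s,y)=f(s,y,\law(Y_s^i))$ and $g^i(y)=g(y,\law(Y_T^i))$. We have $\mathcal M\ge0$ by \eqref{mon}. Since $\Delta c=\Xi\Delta\bar\alpha$, firm nonexpansiveness gives $\langle\Delta c,\Delta\bar\alpha-\Delta c\rangle\ge0$. So \eqref{id} forces $\cE^1=0$.

Thus $Y^1$ solves the SDE of $Y^2$, and $Y^1=Y^2$. Therefore $\Delta f=0$ and $\Delta g=0$, and the second part of the lemma gives $\Delta c=0$. The two frames coincide, so $m^1=m^2$. The maximum principle then gives $u^1=u^2$.
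\end{proof}

\subsection{Stability}

Under (A1)--(A3), write $(u^{t,\mu},m^{t,\mu})$ for the unique solution from $(t,\mu)$, and $c[t,\mu]$ for the unique solution of \eqref{fix}. Note that $\|c[t,\mu]\|_\infty\le M$.

\begin{theorem}\label{thm:stab}
Assume (A1)--(A3). For each $k$ there is $C_k$ such that, for $0\le t\le s\le T$ and $\mu,\mu'\in\Pp$,
\[
|u^{t,\mu}(s,\cdot)-u^{t,\mu'}(s,\cdot)|_k+d_1\big(m^{t,\mu}(s),m^{t,\mu'}(s)\big)\le C_k\,d_1(\mu,\mu').
\]
\end{theorem}

\begin{proof}
Let $c=c[t,\mu]$, $c'=c[t,\mu']$ and $r=\cA(c',t,\mu)-\cA(c',t,\mu')$. Since $h^{c'}$ is Lipschitz in $y$, we have $\|r\|_\infty\le Cd_1(\mu,\mu')$. Also $c-c'=\Xi[\cA(c,t,\mu)-\cA(c',t,\mu)+r]$. Firm nonexpansiveness and \eqref{lag} give
\[
\|c-c'\|_2^2\le(1-\kappa)\|c-c'\|_2^2+\|c-c'\|_2\|r\|_2,
\]
so $\|c-c'\|_2\le Cd_1(\mu,\mu')$. This bounds the uniform distance between the two benchmark paths and, by \eqref{der}, every norm $|w^c(s,\cdot)-w^{c'}(s,\cdot)|_k$ with $s\ge t$. The estimate for $u$ follows. The estimate for $m$ is the usual Lipschitz estimate for \eqref{X}, applied conditionally on an optimal coupling of $\mu$ and $\mu'$.
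\end{proof}

\section{Application to mean field games}\label{s:mfg}

\subsection{The equilibrium}

Given a flow $\hat m$, a player chooses a square-integrable progressively measurable control $\alpha$ to minimize
\begin{align*}
&\E\Big[\int_0^T\Big(\tfrac12|\alpha_t|^2+f(t,X_t-\Lambda(\hat m_t))\Big)dt+g(X_T-\Lambda(\hat m_T))\Big],\\
&dX_t=B\alpha_t\,dt+\sigma(t,X_t-\Lambda(\hat m_t))\,dW_t,\qquad X_0\sim m_0 .
\end{align*}
The flow is an \emph{equilibrium} if $\hat m_t=\law(X_t)$ for an optimal control.

\begin{corollary}
Assume (A1)--(A3). For every $m_0\in\Pp$, the flow $m^{0,m_0}$ is the only equilibrium, and its optimal control is the feedback $-B^*Du^{0,m_0}$.
\end{corollary}

\begin{proof}
If $\hat m$ is generated by an admissible control, then $t\mapsto\Lambda(\hat m_t)$ is $\frac12$-H\"older. The backward equation of \eqref{sys} with $m=\hat m$ then has a solution $u\in C_b^{1,2}$; see \cite[Chapter V, Theorem 8.1]{LSU} and \cite[Lemma 2.3]{HT}. By It\^o's formula, the cost of $\alpha$ equals
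\[
\E[u(0,X_0)]+\tfrac12\E\int_0^T|\alpha_t+B^*Du(t,X_t)|^2dt .
\]
So the equilibria are exactly the flows of solutions of \eqref{sys}. Apply Theorems~\ref{thm:ex} and \ref{thm:uni}.
\end{proof}

\begin{example}
Take $\Lambda(m)=\bar m$, any $B$, any $g\in C_b^\infty$, and the volatility and state cost of \cite[Example 3.1]{HT}:
\[
\sigma_{ij}(y)=(2+\cos y_i)\,\delta_{ij},\qquad f(y)=\sum_{j=1}^n\sin y_j .
\]
Assumptions (A1)--(A3) hold for every $T$. Yet already for $n=1$, the Lasry--Lions form
\[
\int[\sin(x-\bar m_1)-\sin(x-\bar m_2)]\,(m_1-m_2)(dx)
\]
and the displacement form $\E[(\cos(\xi_1-\E\xi_1)-\cos(\xi_2-\E\xi_2))(\xi_1-\xi_2)]$ take both signs. Indeed, neither vanishes identically, and both are odd under the reflection $x\mapsto-x$.
\end{example}

\subsection{The master equation}

The master equation associated with \eqref{sys} is
\begin{equation}\label{master}
\left\{
\begin{aligned}
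&\partial_tU+\tr[a(t,x-\Lambda(\mu))D^2U]-\tfrac12|B^*DU|^2+f(t,x-\Lambda(\mu))\\
&\quad+\int_{\R^n}\Big(\tr\Big[a(t,\xi-\Lambda(\mu))D_\xi^2\dU\Big]-\Big\langle BB^*DU(t,\xi,\mu),D_\xi\dU\Big\rangle\Big)\mu(d\xi)=0,\\
&U(T,x,\mu)=g(x-\Lambda(\mu)).
\end{aligned}
\right.
\end{equation}
Here $\dU=\dU(t,x,\mu)(\xi)$ is the linear functional derivative. With $\mu_\varepsilon=(1-\varepsilon)\mu+\varepsilon\mu'$, it satisfies
\[
U(t,x,\mu')-U(t,x,\mu)=\int_0^1\!\!\int_{\R^n}\dU(t,x,\mu_\varepsilon)(\xi)\,(\mu'-\mu)(d\xi)\,d\varepsilon .
\]
We call a solution \emph{classical} if $U$, $\partial_tU$, $DU$, $D^2U$, $D_\xi\dU$ and $D_\xi^2\dU$ are bounded and jointly continuous, and $DU$ is uniformly Lipschitz in $\mu$.

\begin{theorem}\label{thm:master}
Assume (A1)--(A3). For every $T>0$, the function $U(t,x,\mu)=u^{t,\mu}(t,x)$ is the unique classical solution of \eqref{master} on $[0,T]\times\R^n\times\Pp$.
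\end{theorem}

Building $U$ from the forward-backward system is the method of \cite{CDLL}. As noted in \cite[Section 3.3]{HT}, the difficulty is to differentiate the solution in $\mu$. The next lemma resolves it for our system.

\begin{lemma}\label{lem:inv}
Assume (A1)--(A3). Let $\|c\|_\infty\le M$ and $A=\partial_c\cA(c,t,\mu)$. Then $I-\Xi A$ is invertible on $\cC$, and its inverse is bounded independently of $(c,t,\mu)$.
\end{lemma}

\begin{proof}
By \eqref{der}, $\|A\zeta\|_\infty\le C\|\zeta\|_2$. Applying \eqref{lag} to $c+\varepsilon\zeta$ and $c$ and letting $\varepsilon\to0$ gives $(\zeta,A\zeta)_2\le(1-\kappa)\|\zeta\|_2^2$.

Let $\theta\in[0,1]$ and $\zeta-\theta\Xi A\zeta=r$. The matrix $\theta\Xi$ is firmly nonexpansive, so $\eta=\zeta-r$ satisfies
\[
\|\eta\|_2^2\le(\eta,A\zeta)_2\le(1-\kappa)\|\eta\|_2^2+\|\eta\|_2\|Ar\|_2 .
\]
Thus $\|\zeta\|_2\le C\|r\|_\infty$, and then $\|\zeta\|_\infty\le\|r\|_\infty+\|A\zeta\|_\infty\le C\|r\|_\infty$. This bound is uniform in $\theta$, so the method of continuity applies.
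\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:master}]
\emph{Regularity in $(x,\mu)$.} We have $U(t,x,\mu)=w^{c[t,\mu]}(t,x-\Lambda(\mu))$. By Lemma~\ref{lem:reg}, $\cA$ and $\partial_c\cA$ are continuous in $(c,t,\mu)$. The implicit function theorem, Lemma~\ref{lem:inv} and uniqueness for \eqref{fix} show that $c[t,\mu]$ is continuous in $(t,\mu)$. Hence $U,DU,D^2U$ are bounded and continuous. By Theorem~\ref{thm:stab}, $DU$ is Lipschitz in $\mu$.

With $c=c[t,\mu]$ and $A$ as in Lemma~\ref{lem:inv}, define the $\cC$-valued function
\[
\chi(t,\mu,\xi)=(I-\Xi A)^{-1}\Xi\Big[h^c(t,\xi-\Lambda(\mu))-\Big(\int Dh^c(t,\xi'-\Lambda(\mu))\,\mu(d\xi')\Big)\Theta\xi\Big].
\]
It is jointly continuous, and its first two derivatives in $\xi$ are bounded and jointly continuous. The map $(c,\varepsilon)\mapsto\cA(c,t,\mu_\varepsilon)$ is $C^1$. Implicit differentiation of \eqref{fix} gives
\[
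\frac{d}{d\varepsilon}c[t,\mu_\varepsilon]=\int\chi(t,\mu_\varepsilon,\xi)\,(\mu'-\mu)(d\xi).
\]
Therefore
\[
\dU(t,x,\mu)(\xi)=\partial_cw^c[\chi(t,\mu,\xi)](t,x-\Lambda(\mu))-\langle Dw^c(t,x-\Lambda(\mu)),\Theta\xi\rangle,
\]
and this function has the required regularity.

\emph{The equation.} Fix $(t,\mu)$ with $t<T$. Let $(u,m)=(u^{t,\mu},m^{t,\mu})$, and let $X$ solve \eqref{X}. Uniqueness gives $U(s,x,m(s))=u(s,x)$. With $\varphi_{s,\varepsilon}=\dU(s,x,(1-\varepsilon)\mu+\varepsilon m(s))$, we get
\[
U(s,x,\mu)-U(t,x,\mu)=u(s,x)-u(t,x)-\int_0^1\E[\varphi_{s,\varepsilon}(X_s)-\varphi_{s,\varepsilon}(X_t)]\,d\varepsilon .
\]
Apply It\^o's formula to $\varphi_{s,\varepsilon}$, divide by $s-t$, and let $s\downarrow t$. The right derivative of $U$ in $t$ exists and has the value prescribed by \eqref{master}. That value is bounded and continuous, so $U$ is $C^1$ in $t$ and is a classical solution.

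\emph{Uniqueness.} Let $\tilde U$ be a classical solution. The McKean--Vlasov SDE
\[
dX_s=-BB^*D\tilde U(s,X_s,\law(X_s))\,ds+\sigma(s,X_s-\Lambda(\law(X_s)))\,dW_s,\qquad X_t\sim\mu,
\]
has bounded Lipschitz coefficients and hence a solution. By the chain rule just used, the pair $(\tilde U(s,x,\law(X_s)),\law(X_s))$ solves \eqref{sys} from $(t,\mu)$. Theorem~\ref{thm:uni} gives $\tilde U(t,x,\mu)=u^{t,\mu}(t,x)$.
\end{proof}

\section{Characterization of the benchmarks}\label{s:conv}

In this section $d=n$ and $B=I$. Put $\Lambda_N(x_1,\dots,x_N)=\Lambda(\frac1N\sum_j\delta_{x_j})$. We replace (A3) by the following assumption.

\textbf{(B)} $\Lambda$ is Lipschitz for $d_1$, with constant $L>0$. If $n=1$, each $\Lambda_N$ is also of class $C^1$.

\begin{theorem}\label{thm:iff}
Assume (B). The following are equivalent.
\begin{enumerate}
\item[(i)] $\Lambda$ has the form \eqref{good}.
\item[(ii)] System \eqref{sys} has exactly one solution for every $T>0$, every $m_0\in\Pp$ and all $(\sigma,f,g)$ satisfying (A1) and (A2).
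\item[(iii)] For some $T>0$, system \eqref{sys} with $\sigma=I$ has at most one solution whenever $f$, $g$ and the density $m_0$ are smooth and compactly supported.
\end{enumerate}
\end{theorem}

\begin{remark}
If translating $m$ translates $\Lambda(m)$ by the same vector, then (i) means $\Lambda(m)=\bar m+\lambda$. For example, when $n\ge2$, replacing the mean by a coordinatewise trimmed mean destroys uniqueness for some data, however small the trimmed fraction is.
\end{remark}

Section~\ref{s:sol} shows that (i) implies (ii), and (ii) plainly implies (iii). For the remaining implication, fix $T>0$ and $\sigma=I$. For a continuous path $z$, the backward equation with $z_t$ in place of $\Lambda(m(t))$ has the Hopf--Cole solution
\[
u^z(t,x)=-\log\E\exp\Big(-\int_t^Tf(s,x+W_s-W_t-z_s)\,ds-g(x+W_T-W_t-z_T)\Big).
\]
In particular,
\begin{equation}\label{grad}
|Du^z|\le\int_0^T\sup_y|Df(t,y)|\,dt+\sup_y|Dg(y)| .
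\end{equation}
Let $dX_t^z=-Du^z(t,X_t^z)\,dt+dW_t$ with $X_0^z\sim m_0$. By Girsanov's theorem, the law of $X^z$ given $X_0^z=x$ is the law of $x+W$ reweighted by a density proportional to
\begin{equation}\label{gibbs}
\exp\Big(-\int_0^Tf(t,x+W_t-z_t)\,dt-g(x+W_T-z_T)\Big).
\end{equation}
Distinct fixed points of $\Psi(z)_t=\Lambda(\law(X_t^z))$ give distinct solutions of \eqref{sys}. Below, $\rho_\eta$ is a smooth even probability density supported in the ball of radius $\eta$, in $\R^n$ or in $\R$ according to context.

\subsection{Affine benchmarks}

\begin{lemma}\label{lem:aff}
If $\Lambda(m)=\Theta\bar m+\lambda$ and (iii) holds, then $\Theta$ is firmly nonexpansive.
\end{lemma}

\begin{proof}
Translating the costs, we may take $\lambda=0$. Suppose that $\langle\Theta\xi,\xi\rangle<|\Theta\xi|^2$ for some $\xi$. Put $\zeta=\Theta\xi$ and $y=\xi-\zeta$, so that $\langle y,\zeta\rangle<0$. For $p\in\R^n$ take
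\[
f=0,\qquad m_0=\rho_\eta,\qquad e^{-g}=1+\eta^{-1}[\rho_\eta(\cdot-p)+\rho_\eta(\cdot+p)] .
\]
Then $X^z$ depends only on $z_T$. Let $G_\eta(p)=\E[X_T^z-\zeta]$ for $z_T=\zeta$. By \eqref{gibbs}, $G_\eta$ is continuous, and as $\eta\to0$ it converges locally uniformly to
\[
G(p)=p\tanh\big(-\langle p,\zeta\rangle/T\big).
\]
There is $r>0$ with $G(ry)=y$. Let $s=-r\langle y,\zeta\rangle/T>0$. Each eigenvalue of $DG(ry)$ is $\tanh s$ or $\tanh s+s\cosh^{-2}s$, so $DG(ry)$ is invertible. By stability of the Brouwer degree, $G_\eta(p)=y$ has a solution for small $\eta$.

For these data $\E[X_T^z]=\xi$, so $\Lambda(\law(X_T^z))=\zeta$. We obtain a solution of \eqref{sys} with terminal mean $\xi\ne0$. The data are even, so its reflection is a second solution. This contradicts (iii).
\end{proof}

\subsection{A two-period game}

We next show that robust multiplicity in a deterministic two-period game passes to \eqref{sys}. Let $m_*$ be a finitely supported probability measure, and let $\tau>0$. Let $F_1,F_2\in C_c^\infty(\R^n)$, and let $S_1,S_2\subset\R^n$ be closed sets with bounded complements. For $y=(y_1,y_2)$ and $z=(z_1,z_2)$ in $\R^{2n}$, set
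\[
J(z,y)=\tfrac12|y_2-y_1+z_2-z_1|^2+F_1(y_1)+F_2(y_2),\qquad
\cI(x,z,y)=\frac{|y_1+z_1-x|^2}{2\tau}+J(z,y).
\]
This is the cost of starting at $x$ and visiting $y_1+z_1$ and then $y_2+z_2$.

\begin{lemma}\label{lem:disc}
Assume (B). Let $K^1,K^2\subset\R^{2n}$ be nonempty, disjoint, compact and convex. Suppose that for $x\in\supp m_*$ and $z\in K^1\cup K^2$, the function $\cI(x,z,\cdot)$ has a unique minimizer $y(x,z)$ on $S_1\times S_2$. Suppose also that the map $\Gamma=(\Gamma_1,\Gamma_2)$, where
\[
\Gamma_k(z)=\Lambda\Big(\int\delta_{y_k(x,z)+z_k}\,m_*(dx)\Big),
\]
sends each $K^i$ into its interior. Then (iii) fails.
\end{lemma}

\begin{proof}
The function $\cI$ is continuous and coercive in $y$, so its unique minimizer is continuous in $z$. Hence there is $\delta>0$ such that $z'\in K^i$ whenever $z\in K^i$ and $|z_k'-\Gamma_k(z)|\le3L\delta$ for $k=1,2$.

\emph{Removing the constraints.} Choose $\chi_k\in C_c^\infty(\R^n)$, nonnegative and with zero set $S_k$. Define $\tilde\cI$ by replacing $F_k$ with $\tilde F_k=F_k+N\chi_k$. For large $N$, all minimizers of $\tilde\cI(x,z,\cdot)$ on $\R^{2n}$ lie within $\delta/2$ of $y(x,z)$, for all $x\in\supp m_*$ and $z\in K^1\cup K^2$. Indeed, these minimizers stay bounded as $N\to\infty$. Along a convergent sequence of $z$, any limit of them lies in $S_1\times S_2$ and minimizes $\cI$ there. Fix such an $N$.

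\emph{Adding noise.} Let $\pi_{x,z}$ be the probability measure on $\R^{2n}$ with density proportional to $e^{-\tilde\cI(x,z,y)/\varepsilon}$. By compactness and quadratic growth, there is $c_1>0$, independent of $(x,z)$, such that $\tilde\cI-\min_y\tilde\cI\ge c_1(1+|y|^2)$ whenever $|y-y(x,z)|\ge\delta$. By Laplace's method we can fix $\varepsilon$ with $0<\varepsilon<T/(\tau+1)$ such that
\begin{equation}\label{lap}
\int|y-y(x,z)|\,\pi_{x,z}(dy)\le2\delta,\qquad x\in\supp m_*,\quad z\in K^1\cup K^2 .
\end{equation}

\emph{Passing to continuous time.} Put $t_1=\varepsilon\tau$ and $t_2=\varepsilon(\tau+1)$. For small $\eta$ take
\[
f(t,y)=\varepsilon^{-1}\sum_{k=1}^2\rho_\eta(t-t_k)\tilde F_k(y),\qquad g=0,\qquad m_0=m_**\rho_\eta .
\]
By \eqref{grad}, the drift of $X^z$ is bounded independently of $\eta$ and of the path $z$. So $\Psi$ takes its values in a closed ball $\cZ$ of $C^{1/2}([0,T];\R^n)$ which does not depend on $\eta$. Enlarge this ball so that the sets
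\[
\cZ^i=\{z\in\cZ:(z_{t_1},z_{t_2})\in K^i\},\qquad i=1,2,
\]
are nonempty. They are disjoint, convex and compact for the uniform norm. By \eqref{gibbs}, $\Psi$ is continuous for that norm.

As $\eta\to0$,
\[
\int_0^Tf(t,x'+W_t-z_t)\,dt\longrightarrow\varepsilon^{-1}\sum_{k=1}^2\tilde F_k(x+W_{t_k}-z_{t_k})
\]
boundedly and almost surely, uniformly in $z\in\cZ$ and $|x'-x|\le\eta$. By \eqref{gibbs}, the law of $(X^z_{t_k}-z_{t_k})_{k=1,2}$ therefore converges in $d_1$ to $\int\pi_{x,(z_{t_1},z_{t_2})}\,m_*(dx)$, uniformly in $z\in\cZ$. Together with \eqref{lap}, this gives, for small $\eta$,
\[
|\Psi(z)_{t_k}-\Gamma_k(z_{t_1},z_{t_2})|\le3L\delta,\qquad z\in\cZ^1\cup\cZ^2,\quad k=1,2 .
\]
Thus $\Psi(\cZ^i)\subset\cZ^i$, and Schauder's theorem gives a fixed point in each $\cZ^i$. Since $T$ was arbitrary, (iii) fails.
\end{proof}

\subsection{Uniqueness forces an affine benchmark}

\begin{lemma}\label{lem:loc}
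Assume (B) and (iii). Let $\nu$ be a finitely supported probability measure, and let $\omega\in(0,1)$ satisfy $\omega L\le1/21$. Then $\phi(x)=\Lambda((1-\omega)\nu+\omega\delta_x)$ is locally affine on $\R^n\setminus\supp\nu$.
\end{lemma}

\begin{proof}
The map $\phi$ is $\frac1{21}$-Lipschitz. So the equation $z=\phi(y+z)$ has a unique solution $z=\psi(y)$, and $\psi$ is $\frac1{20}$-Lipschitz. The maps $y\mapsto y+\psi(y)$ and $x\mapsto x-\phi(x)$ are mutually inverse homeomorphisms. We claim that, for an absolute constant $c_0\in(0,\frac1{20}]$,
\begin{equation}\label{second}
|\psi(y+e)-2\psi(y)+\psi(y-e)|\le\frac{100|e|^3}{R^2}
\end{equation}
whenever $R:=\operatorname{dist}(y+\psi(y),\supp\nu)>0$ and $|e|\le c_0R$. Given \eqref{second}, the second distributional derivatives of $\psi$ vanish on the open set where $R>0$, and the lemma follows.

Property (iii) is unaffected by translating the state space or adding a constant to $\Lambda$. So we may take $y=0$ and $\psi(0)=0$ in \eqref{second}. Put $r=|e|$ and $b=\psi(e)+\psi(-e)$, so that $|b|\le r/10$. Suppose, for a contradiction, that $|b|>100r^3/R^2$. We shall apply Lemma~\ref{lem:disc} with $m_*=(1-\omega)\nu+\omega\delta_0$ and $\tau=5r^2/|b|^2$. Our supposition says precisely that
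\begin{equation}\label{far}
\frac{R^2}{10\tau}>2|b|r .
\end{equation}

\emph{Step 1: two routes.} Define
\[
y^1=(0,e-b),\qquad y^2=(-e,0),\qquad z^i=(\psi(y_1^i),\psi(y_2^i)),\qquad\zeta^i=z_2^i-z_1^i .
\]
Then $|z_k^i|\le0.055r$ and $|\zeta^i|\le0.055r$. The vector $b'=\zeta^1-\zeta^2=\psi(e-b)+\psi(-e)$ satisfies $|b'-b|\le|b|/20$. In particular $z^1\ne z^2$.

Let $O=\{x\in\R^n:|x|\ge R/2\}$ and $S_k=O\cup\{y_k^1,y_k^2\}$. Call the four pairs $(y_1^i,y_2^j)$ \emph{inner}, and those with $i\ne j$ \emph{crossed}. The function $\bar J=\frac12[J(z^1,\cdot)+J(z^2,\cdot)]$ is $-\langle y_1,y_2\rangle$ plus a function of $y_1$ plus a function of $y_2$. So its sum over the crossed pairs exceeds $\bar J(y^1)+\bar J(y^2)$ by $\langle e,e-b\rangle$, whatever $F_1,F_2$ are. This is the only constraint on its four inner values. We can therefore choose the numbers $F_k(y_k^i)$, bounded by $Cr^2$ with $C$ absolute, so that
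\[
\bar J(y^1)=\bar J(y^2)=0,\qquad\bar J=\tfrac12\langle e,e-b\rangle\ge0.45r^2\ \text{ on the crossed pairs}.
\]
Extend $F_1,F_2$ to smooth functions that vanish on $O$.

\emph{Step 2: comparison of the inner pairs.} We have
\[
J(z^1,y)-J(z^2,y)=\big\langle b',\,y_2-y_1+\tfrac12(\zeta^1+\zeta^2)\big\rangle .
\]
On inner pairs $|y_2-y_1|\le2.1r$, and so
\begin{equation}\label{close}
|J(z^i,y)-\bar J(y)|\le1.2|b|r\le0.12r^2 .
\end{equation}
Hence $J(z^i,\cdot)$ exceeds $J(z^i,y^i)$ by at least $0.21r^2\ge|b|^2$ on the crossed pairs. Moreover,
\[
J(z^1,y^2)-J(z^1,y^1)=J(z^2,y^1)-J(z^2,y^2)=\tfrac12\langle b',b\rangle\ge0.475|b|^2 .
\]
For $x=0$, $z=z^i$ and inner $y$, the first term of $\cI$ lies between $0$ and $r^2/\tau=0.2|b|^2$. Thus $y^i$ is the strict minimizer of $\cI(0,z^i,\cdot)$ among the inner pairs, and
\begin{equation}\label{own}
\cI(0,z^i,y^i)\le0.2|b|^2+1.2|b|r<2|b|r .
\end{equation}
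For $x\in\supp\nu$ we have $|x|\ge R$. By \eqref{close} and \eqref{far}, every inner pair then satisfies
\[
\cI(x,z^i,y)\ge\frac{(R-2r)^2}{2\tau}-1.2|b|r>0 .
\]
Let $K^i$ be the product of two small closed balls centred at $z_1^i$ and $z_2^i$. Choose the radius so that $K^1\cap K^2=\emptyset$, so that $|z_k|\le r/10$ on $K^i$, and so that these finitely many strict inequalities remain true with any $z\in K^i$ in place of $z^i$.

\emph{Step 3: the remaining pairs.} Let $z\in K^i$ and $y\in S_1\times S_2$. If exactly one of $y_1,y_2$ lies in $O$, then for every $x$,
\[
\cI(x,z,y)\ge\tfrac12(R/2-2r)^2-Cr^2\ge r^2>2|b|r,
\]
provided $c_0$ is small enough. If $y\in O\times O$, then
\[
\cI(0,z,y)\ge\frac{(R/2-r)^2}{2\tau}\ge\frac{R^2}{10\tau}>2|b|r .
\]
In view of \eqref{own}, the unique minimizer for $x=0$ is $y(0,z)=y^i$. For $x\in\supp\nu$, the function $\cI(x,z,\cdot)$ is positive on all pairs outside $O\times O$. On $O\times O$ it is nonnegative and vanishes exactly at $(x-z_1,x-z_2)$. So these players stay at $x$, and
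\[
\Gamma_k(z)=\phi(y_k^i+z_k),\qquad z\in K^i .
\]
This is a contraction in $z_k$ with fixed point $z_k^i$. Hence $\Gamma$ maps $K^i$ into its interior, and Lemma~\ref{lem:disc} contradicts (iii). This proves \eqref{second}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iff}]
Assume (iii), and let $N\ge\max(2,21L)$. By Lemma~\ref{lem:loc} with $\omega=1/N$, the function $\Lambda_N$ is locally affine in each variable outside a finite set. It is therefore affine in each variable. For $n\ge2$ this holds because the complement of a finite set is connected, and for $n=1$ because $\Lambda_N$ is $C^1$.

Thus $\Lambda_N$ is a polynomial. Being globally Lipschitz, it has degree at most one. By symmetry,
\[
\Lambda_N(x_1,\dots,x_N)=\Theta_N\,\frac1N\sum_{j=1}^Nx_j+\lambda_N .
\]
Taking all $x_j$ equal gives $\Lambda(\delta_x)=\Theta_Nx+\lambda_N$, so $(\Theta_N,\lambda_N)=(\Theta,\lambda)$ does not depend on $N$. These empirical measures are dense in $\Pp$, and hence $\Lambda(m)=\Theta\bar m+\lambda$ for all $m$. Lemma~\ref{lem:aff} now gives (i).
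\end{proof}

\end{document}
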